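# Lipschitz Stability of Approximate Solutions to Quasi-Variational Problems with Slowly Moving Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximate solution maps that Lignola and Morgan associated with parametric quasi-variational problems. Their lower stability theorem is shown to be vacuous or false, according to how strict quasi-convexity is read. On a separable set its conclusion holds at each parameter, without convexity, for all but countably many tolerances. We then prove Lipschitz estimates at a prescribed tolerance, in reflexive Banach spaces, for monotone Lipschitz operators and for a class of radially convex bifunctions. The data must be defined at all approximately feasible points, and either strong monotonicity or bounded constraint sets are needed. The constraint map must be $\ell$-Lipschitz in the unknown for a Demyanov-type distance, with $\ell$ below an explicit bound. For a $\mu$-monotone, $L$-Lipschitz operator with $\ell L<\mu$, the estimate is uniform in the tolerance. For quasi-variational inequalities on the whole space, with constraint sets of bounded diameter and data continuous in the parameter, lower stability at every positive tolerance is guaranteed exactly when $\ell<1$ and $\ell L\le\mu$.

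*Keywords:* Quasi-variational inequality, approximate solution, lower semicontinuous map, Lipschitz stability, Demyanov distance.

*Mathematics Subject Classification:* 49J40, 49K40, 47J20.

## 1. Introduction

In a quasi-variational problem the unknown has to satisfy an inequality over a set that the unknown itself determines. Let $K$ be a nonempty closed convex subset of a real Banach space $U$, and let $T$ be a topological space of parameters. Given $f:T\times K\times K\to\mathbb R$ and a set-valued map $S$ from $T\times K$ to $K$, the problem and its linearized version are

$$(QVP)(t)\qquad \text{find } u\in S(t,u) \text{ with } f(t,u,w)\le 0\quad\forall\, w\in S(t,u),$$

$$(LQVP)(t)\qquad \text{find } u\in S(t,u) \text{ with } f(t,w,u)\ge 0\quad\forall\, w\in S(t,u).$$

Particular cases are:

- quasi-variational inequalities, where $f(t,u,w)=\langle A(t,u),u-w\rangle$;
- variational inequalities and equilibrium problems, where $S$ does not depend on $u$;
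- social Nash equilibrium problems, where $f$ is the Nikaido–Isoda function.

The solution map $\mathcal Q$ of $(QVP)$ is often not lower semicontinuous, which is an obstacle in hierarchical optimization [9], [10]. For tolerances $r,\rho\ge0$ one therefore considers

$$\mathcal Q_{r,\rho}(t)=\{u\in K:\ d(u,S(t,u))\le\rho,\ \ f(t,u,w)\le r\ \ \forall\, w\in S(t,u)\},$$

$$\mathcal{LQ}_{r,\rho}(t)=\{u\in K:\ d(u,S(t,u))\le\rho,\ \ -f(t,w,u)\le r\ \ \forall\, w\in S(t,u)\}.$$

Lignola and Morgan [9] introduced $\mathcal Q_r=\mathcal Q_{r,r}$ and $\mathcal{LQ}_r=\mathcal{LQ}_{r,r}$. Their main result (Propositions 5.2 and 5.3, with Corollaries 5.5 and 5.6) asserts that these maps are lower semicontinuous. Besides continuity and compactness, it requires a convex graph for $S$, a Slater point, and strict quasi-convexity or quasi-concavity of $f$ in the pair $(u,w)$.

Quantitative results are available in two other situations. The first is that of constraints independent of the unknown. Attouch and Wets [3] treated approximate minimizers of convex functions, and Anh, Khanh and Tam [1] treated equilibrium problems; see also [2]. These results rest on convexity in $u$, and their constants grow like $1/r$. However, approximate solution sets need not be convex even for a monotone variational inequality, as Bigi and Tomassini [5] point out.

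The second is that of exact solutions in Hilbert spaces. Following Noor and Oettli [16], one assumes

$$\|P_{S(t,u)}z-P_{S(t,v)}z\|\le\ell\|u-v\|\qquad\forall\, u,v,z,\tag{1}$$

where $P$ is the metric projection. For a $\mu$-strongly monotone, $L$-Lipschitz operator, Nesterov and Scrimali [15] proved unique solvability when $\ell L<\mu$. For moving sets, Wachsmuth [17] obtained Lipschitz dependence on the source term and showed that this inequality is sharp for uniqueness. We know of no corresponding result for approximate solutions.

We work in reflexive spaces with a distance $\Delta$ that extends (1). In items b)–d) below, $S(t,\cdot)$ is $\ell$-Lipschitz for $\Delta$, its values are closed and convex with diameter at most $D\le+\infty$, and their $\rho$-neighbourhoods lie in $K$. The last requirement is automatic if $K=U$ or $\rho=0$.

a) The theorem of [9] is vacuous or false as stated. For separable $K$ and a given parameter, its conclusion holds for all but countably many $r$ under its continuity and compactness hypotheses alone (Example 3.1, Proposition 3.3).

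b) For $\mu$-monotone Lipschitz operators, and for the bifunctions in class (F) below, $\mathcal Q_{r,\rho}$ depends in a Lipschitz way on the data, provided that $\gamma=\mu+r/(D+\rho)^2>0$ and $\ell$ is below an explicit bound (Theorem 5.1). Thus the tolerance acts as additional strong monotonicity. No convex graph, Slater point, joint convexity or norm compactness is needed.

c) For operators with $\ell L<\mu$, the constant is the one that the contraction argument gives for exact solutions, whatever the tolerance (Corollary 5.3). Under a stronger smallness condition there is an analogue for $\mathcal{LQ}_{r,\rho}$ (Theorem 5.2).

d) For quasi-variational inequalities with $K=U$, $D<+\infty$ and data continuous in $t$, the conditions $\ell<1$ and $\ell L\le\mu$ are necessary and sufficient to guarantee lower stability of $\mathcal Q_r$ for every $r>0$ (Corollary 5.6).

Section 2 fixes the assumptions and Section 3 shows what can go wrong without them. Section 4 contains the estimates for a frozen constraint set, from which the stability theorems are derived in Section 5.

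## 2. Notation and preliminary results

From now on $U$ is reflexive, $S$ has nonempty closed convex values, and $f(t,u,u)=0$ for all $t,u$. We write $B(C,\rho)=\{u\in U: d(u,C)\le\rho\}$, $h_C$ for the support function of $C$, and $d_H$ for the Hausdorff distance. Unless we say otherwise, continuity notions are sequential and refer to the norm topology. In particular, a map $\mathcal R$ is *lower semicontinuous* at $t$ if $d(u,\mathcal R(t_n))\to0$ whenever $u\in\mathcal R(t)$ and $t_n\to t$. It is *closed* if its graph is closed. It is *subcontinuous* if any $u_n\in\mathcal R(t_n)$, with $(t_n)_n$ convergent, have a convergent subsequence.

We use three classical results.

- *The KKM lemma.* Let $F_1,\dots,F_k$ be closed subsets of the unit simplex of $\mathbb R^k$. If every point $\lambda$ of the simplex lies in some $F_i$ with $\lambda_i>0$, these sets have a common point.
- *Ky Fan's inequality* [7]. Let $C$ be nonempty, convex and weakly compact, and let $\varphi:C\times C\to\mathbb R$ be weakly lower semicontinuous in the first variable and quasi-concave in the second. Then some $v\in C$ satisfies $\sup_w\varphi(v,w)\le\sup_w\varphi(w,w)$.
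- *The Browder–Hartman–Stampacchia theorem* [8, Chapter III]. The variational inequality of a continuous monotone operator on a nonempty closed convex subset of a reflexive space is solvable if the set is bounded or the operator is coercive on it.

For nonempty closed convex sets $C,C'$, let $\Delta(C,C')\in[0,+\infty]$ be the infimum of the numbers $\delta\ge0$ with the following exchange property:

$$\forall\, p\in C,\ \forall\, w'\in C'\quad\exists\, m\in U:\qquad \|m\|\le\delta,\quad p+m\in C',\quad w'-m\in C.\tag{2}$$

By weak compactness, a finite infimum is attained. Clearly $\Delta$ is symmetric and $d_H\le\Delta$.

**Lemma 2.1.** *Property (2) is equivalent to*

$$h_C(a)+h_{C'}(b)\le h_{C'}(a)+h_C(b)+\delta\|a-b\|\qquad\forall\, a,b\in U^*.\tag{3}$$

*In a Hilbert space it is also equivalent to $\|P_Cz-P_{C'}z\|\le\delta$ for all $z$.*

**Proof.** The identity $\langle a,p\rangle+\langle b,w'\rangle=\langle a,p+m\rangle+\langle b,w'-m\rangle+\langle b-a,m\rangle$ shows that (2) implies (3). If (2) fails at $p,w'$, the weakly compact convex set $\{(p+m,w'-m):\|m\|\le\delta\}$ misses $C'\times C$. Strict separation gives $a,b$ with
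$$h_{C'}(a)+h_C(b)<\langle a,p\rangle+\langle b,w'\rangle-\delta\|a-b\|,$$
so (3) fails.

In a Hilbert space, apply (2) to $p=P_Cz$ and $w'=P_{C'}z$. Adding $\langle z-p,w'-m-p\rangle\le0$ and $\langle z-w',p+m-w'\rangle\le0$ gives $\|w'-p\|^2\le\langle w'-p,m\rangle$. Hence $\|w'-p\|\le\delta$. Conversely, for $\lambda>0$ the function $h^\lambda_C(a)=\max_{w\in C}\{\langle a,w\rangle-\|w\|^2/(2\lambda)\}$ has gradient $P_C(\lambda a)$. The bound on the projections therefore gives (3) for $h^\lambda_C$ and $h^\lambda_{C'}$, and we let $\lambda\to+\infty$. $\square$

For bounded sets, $\Delta(C,C')$ is thus the Lipschitz constant of $h_C-h_{C'}$. In $\mathbb R^n$ this is the distance of Demyanov and Pliś [4], [6]. The form (2) recalls the exchange axiom of discrete convex analysis [13]. By (3), the map $u\mapsto C_0+m(u)+\sum_{j=1}^k\lambda_j(u)C_j$ is Lipschitz for $\Delta$ if $m$ and $\lambda_j\ge0$ are Lipschitz and the closed convex sets $C_j$ are bounded for $j\ge1$. This covers moving sets, and also balls and finite-dimensional boxes of variable size.

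The following assumptions involve constants $\ell,\mu,L\ge0$ and $D\in\,]0,+\infty]$, which do not depend on $t$.

**(S)** For all $t\in T$ and $u,v\in K$,
$$\Delta(S(t,u),S(t,v))\le\ell\|u-v\|,\qquad \operatorname{diam}S(t,u)\le D,\qquad B(S(t,u),\rho)\subseteq K.$$

**(A)** One has $f(t,u,w)=\langle A(t,u),u-w\rangle$, where $A(t,\cdot):K\to U^*$ is $L$-Lipschitz and *$\mu$-monotone*, with $\mu\le L$:
$$\langle A(t,u)-A(t,v),u-v\rangle\ge\mu\|u-v\|^2.$$

**(F)** For all $t\in T$, $u,w\in K$ and $s\in[0,1]$:

- i) $f(t,\cdot,w)$ is lower semicontinuous for the weak topology, and $f(t,u,\cdot)$ is quasi-concave;
- ii) $f(t,(1-s)u+sw,w)\le(1-s)\big[f(t,u,w)-\mu s\|u-w\|^2\big]$;
- iii) $|f(t,u+m,w+m)-f(t,u,w)|\le L\|m\|\,\|u-w\|$ whenever $u+m,w+m\in K$.

Condition ii) asks for convexity only along segments ending at $w$. It holds with $\mu=0$ if $f(t,\cdot,w)$ is convex. It also holds for $\langle A(t,u),u-w\rangle+\phi(u)-\phi(w)$ with $A(t,\cdot)$ $\mu$-monotone and $\phi$ convex. Assumption (A) implies ii) and iii), but in infinite dimension it need not imply i).

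We put
$$\nu=\frac r{(D+\rho)^2}\quad(\nu=0\text{ if }D=+\infty),\qquad\gamma=\mu+\nu .$$
Suppose that $\gamma>0$. Under (F), set $\kappa=1+L/\gamma$. Under (A), set $\kappa=\min\{1+L/\gamma,\kappa_*\}$, where $\kappa_*$ is the unique solution $k\ge1$ of
$$\mu k+\nu\frac{(k-1)^2}{k}=L .$$
The left side is strictly increasing on $[1,+\infty[$. Hence $\kappa_*\le L/\mu$ if $\mu>0$, and

$$\kappa_*\ell<1\iff \ell<1\ \text{ and }\ \ell L<\mu+\nu(1-\ell)^2.\tag{4}$$

Finally, define the residual
$$g(t,u)=\max\Big\{d(u,S(t,u)),\ \sup_{w\in S(t,u)}f(t,u,w)\Big\},$$
and let $\hat g$ be the residual of $\hat f(t,u,w)=-f(t,w,u)$. Then $\mathcal Q_r(t)$ and $\mathcal{LQ}_r(t)$ are the sublevel sets of $g(t,\cdot)$ and $\hat g(t,\cdot)$ at height $r$. The continuity and compactness hypotheses of [9, Proposition 5.3] can be stated as follows; those of [9, Proposition 5.2] are the same for $\hat f$.

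**(C)** The map $S$ is lower semicontinuous, closed and subcontinuous on $T\times K$. Given $t_n\to t$ and $u\in K$, there are $u_n\to u$ in $K$ such that $\limsup_nf(t_n,u_n,w_n)\le f(t,u,w)$ whenever $w_n\to w$ in $K$.

The first part of the next lemma is essentially Step 2 of the proof of [9, Proposition 5.2].

**Lemma 2.2.** *Under (C), the points $u_n$ satisfy $\limsup_ng(t_n,u_n)\le g(t,u)$. If in addition $f$ is lower semicontinuous, so is $g$.*

**Proof.** The properties of $S$ make $d(u,S(t,u))$ continuous in $(t,u)$. Suppose that $f(t_n,u_n,w_n)>\lambda>g(t,u)$ with $w_n\in S(t_n,u_n)$ for infinitely many $n$. A subsequence of these $w_n$ converges to some $w\in S(t,u)$. Putting $w_n=w$ at all other indices contradicts (C). For the last assertion, approximate each $w\in S(t,u)$ by points of the nearby constraint sets. $\square$

## 3. The limits of lower stability

In [9], $f(t,\cdot,\cdot)$ is required to be strictly quasi-convex or strictly quasi-concave on $K\times K$. Since it vanishes on the diagonal, the usual meaning of these words forces $K$ to be a single point. In the weaker meaning, a strict inequality is required only between points with different values. Linear functions then qualify, but the result fails.

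**Example 3.1.** Take $U=\mathbb R$, $K=T=[0,1]$, $f(t,u,w)=w-u$ and $S(t,u)=[0,\min\{1,t+2u\}]$. The graph of $S$ is convex, (C) holds for $f=\hat f$, and the exact solution $u=1$ is a Slater point for every $r>0$. For $0<r<1$,
$$\mathcal Q_r(t)=\mathcal{LQ}_r(t)=[0,r-t]\cup[1-r,1],$$
where the first interval is empty if $t>r$. So neither map is lower semicontinuous at $t=r$. Restricting $T$ to $[r/2,1]$ also meets the interiority condition of [9, Corollary 5.5].

The proof in [9] uses the inclusion $S(t,\lambda z+(1-\lambda)u)\subseteq\lambda S(t,z)+(1-\lambda)S(t,u)$, whereas a convex graph gives the opposite one.

**Remark 3.2.** Adding that inclusion as a hypothesis would do little for quasi-variational inequalities. Let $A$ be continuous and let $f(u,w)=\langle Au,u-w\rangle$ be quasi-convex on $U\times U$. For $\lambda\ge0$, the closed convex set $\{f\le\lambda\}$ contains the diagonal subspace, so it is invariant under translations by that subspace. Thus $\max\{\langle Au,e\rangle,0\}$ is independent of $u$ for every $e$, and $A$ is constant.

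If a few tolerances may be discarded, the convexity and Slater hypotheses can simply be deleted. The reason is the classical fact that a function on a separable metric space has only countably many local minimum values.

**Proposition 3.3.** *Let $K$ be separable and let (C) hold. For each $t\in T$, the map $\mathcal Q_r$ is lower semicontinuous at $t$ for all but countably many $r>0$. The same is true of $\mathcal{LQ}_r$ if (C) holds for $\hat f$.*

**Proof.** Fix a countable base of $K$ and discard the numbers $\inf_Vg(t,\cdot)$, with $V$ in the base. Let $r$ be any other positive number, $u\in\mathcal Q_r(t)$ and $t_n\to t$. Each basic neighbourhood $V$ of $u$ contains a point $v$ with $g(t,v)<r$. By Lemma 2.2, $V$ meets $\mathcal Q_r(t_n)$ for large $n$. The proof for $\hat g$ is identical. $\square$

This proof uses neither convexity nor reflexivity. By Example 3.1, the exceptional values cannot be chosen independently of $t$. We now show why a theorem for a prescribed tolerance needs conditions such as (S).

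**Lemma 3.4.** *Let $K=U=\mathbb R^n$ and $T=[t_0,t_1]$. Consider a quasi-variational inequality with $A$ continuous and monotone in $u$, and with $S$ compact-valued and $d_H$-continuous. Suppose that a bounded open set $O$ meets $\mathcal Q(t_0)$, misses $\mathcal Q(t_1)$, and has no point of any $\mathcal Q(t)$ on its boundary. Then, for all small $r>0$, no map $\mathcal R$ with $\mathcal Q\subseteq\mathcal R\subseteq\mathcal{LQ}_r$ is both closed and lower semicontinuous. In particular, neither $\mathcal Q_r$ nor $\mathcal{LQ}_r$ is lower semicontinuous.*

**Proof.** The function $\hat g$ is continuous and nonnegative. By Minty's lemma it vanishes only at exact solutions. Take $r$ below its minimum on the compact set $(T\times\partial O)\cup(\{t_1\}\times\overline O)$. If $\mathcal R$ had both properties, the set
$$\{t:\mathcal R(t)\cap O\ne\emptyset\}=\{t:\mathcal R(t)\cap\overline O\neq\emptyset\}$$
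would be open and closed in $T$. This is impossible, since it contains $t_0$ but not $t_1$. Finally, $\mathcal Q_r$ and $\mathcal{LQ}_r$ are closed, and $\mathcal Q_r\subseteq\mathcal{LQ}_r$ by monotonicity. $\square$

We apply the lemma to problems whose exact solutions are the images, under a continuous injection of $[0,1]$, of the solutions of

$$y\in[0,1],\qquad (t-\psi(y))(y-z)\le0\quad\forall\, z\in[0,1].\tag{5}$$

Here $\psi$ is continuous and strictly increasing, $\psi(0)=0$, and $T=[\psi(1/2),2\psi(1)]$. A nonzero solution satisfies $\psi(y)\ge t$, so it lies in $[1/2,1]$. The point $y=1$ is a solution at $t_0$, and only $y=0$ is a solution at $t_1$. We can therefore take for $O$ a small neighbourhood of the image of $[1/2,1]$.

**Proposition 3.5.** *Let $0\le\mu\le L$, and suppose that $\ell\ge1$ or $\ell L>\mu$. There is a quasi-variational inequality on $K=U$, with $\dim U\le2$ and $T$ a compact interval, such that:*

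- *i) (A) and (S) hold with $D=1$, and the data are Lipschitz in $t$;*
- *ii) for all small $r>0$, neither $\mathcal Q_r$ nor $\mathcal{LQ}_r$ is lower semicontinuous.*

**Proof.** If $\ell\ge1$, take $U=\mathbb R$, $T=[0,1]$, $A(t,u)=\mu u$ and $S(t,u)=\{\min\{1,u+t\}\}$. For $0<r<1$, the point $0$ belongs to both approximate solution sets at $t=r$. For $t>r$, both sets lie in $[1-r,+\infty[$.

If $\ell<1$ and $\ell L>\mu$, we adapt the rotation used in [17, Theorem 3.6]. Identify $\mathbb R^2$ with $\mathbb C$, choose $\omega$ with $|\omega|=L$ and $\operatorname{Re}\omega=\mu$, and put
$$A(t,u)=\omega u+t,\qquad S(t,u)=[0,1]+\frac{\ell\omega}{L}u .$$
In the variable $y=(1-\ell\omega/L)u$, the problem is (5) with
$$\psi(y)=\frac{\ell L-\mu}{|1-\ell\omega/L|^2}\,y.$$
Lemma 3.4 applies. $\square$

**Example 3.6.** The distance $\Delta$ cannot be replaced by $d_H$, however small $\ell>0$ is. On $K=U=\mathbb R^2$, let
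$$A(t,u)=u+(t,-N),\qquad S(t,u)=\{(z,\ \ell z\,P_{[0,1]}u_1):0\le z\le1\},$$
with $N\ell>1+3\ell^2$. Then $\mu=L=1$ and $S$ is $\ell$-Lipschitz for $d_H$. The fixed points of $S$ are the points $(y,\ell y^2)$ with $y\in[0,1]$. The problem is (5) with $\psi(y)=(N\ell-1)y-\ell^2y^3$, so Lemma 3.4 applies again.

**Example 3.7.** The inclusion $B(S(t,u),\rho)\subseteq K$ cannot be omitted either. Given $r>0$ and $0<\ell<1$, let $K=\{u\in\mathbb R^2:u_2\ge0\}$, $T=[5,6]$, $N=(6+r)/\ell$ and
$$A(t,u)=u+(t,N),\qquad S(t,u)=\{(0,\ell\phi(u_1))\},\qquad\phi(x)=\max\{0,\ r/4-|x-r/2|\}.$$
The value of $f$ at the only point of $S(t,u)$ is
$$G(t,u)=u_1(u_1+t)+(u_2+N)(u_2-\ell\phi(u_1)).$$
At $\bar u=(r/2,0)$ we have $G(5,\bar u)=r$ and $d(\bar u,S(5,\bar u))<r$. Near $\bar u$, $G$ is strictly increasing in $t$ and in $u_2$. The one-sided derivatives of $G(5,(\cdot,0))$ at $r/2$ are $-1$ and $2r+11$. Hence a fixed neighbourhood of $\bar u\in\mathcal Q_r(5)$ misses $\mathcal Q_r(t)$ for every $t>5$.

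## 4. Approximate solutions for a frozen constraint set

In this section we omit the parameter and assume $\gamma>0$. The sets $C$ and $C'$ are nonempty, closed and convex, have diameter at most $D$, and have their $\rho$-neighbourhoods in $K$. We suppose that $\Delta(C,C')\le\delta<+\infty$ and put

$$\Sigma(C)=\{u\in B(C,\rho):f(u,w)\le r\ \ \forall\, w\in C\},$$

$$\Lambda(C)=\{u\in B(C,\rho):-f(w,u)\le r\ \ \forall\, w\in C\}.$$

Given $u\in B(C,\rho)$, we write $u=p+n$ with $p\in C$ and $\|n\|\le\rho$, which is possible by reflexivity.

**Lemma 4.1.** *Let (F) hold. Suppose that $u\in B(C,\rho)$, $\varepsilon\ge0$ and $f(u,w)\le r+\varepsilon\|u-w\|$ for all $w\in C$. Then some $u'\in\Sigma(C')$ satisfies*

$$\|u'-u\|\le\delta+\frac{\varepsilon+L\delta}{\gamma}.\tag{6}$$

**Proof.** Put $R=(\varepsilon+L\delta)/\gamma$ and $Y=B(C',\rho)\cap B(u,R+\delta)$. The set $Y$ is weakly compact. Let $\pi$ be the radial retraction onto $B(u,R)$. It is continuous, and $\pi(w)=(1-s)u+sw$, where $s=1$ if $\|w-u\|\le R$ and $s=R/\|w-u\|$ otherwise.

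*Step 1.* We claim that if $w\in C$, $\|m\|\le\delta$ and $p+m,\,w+m\in C'$, then

$$\pi(w)+m\in Y,\qquad f(\pi(w)+m,w+m)\le r.\tag{7}$$

The first assertion holds because $\pi(w)+m$ lies on the segment from $u+m\in B(C',\rho)$ to $w+m\in C'$. The second is trivial if $s=1$. Otherwise put $x=\|w-u\|$, so that $sx=R$ and $\nu x^2\le r$. By ii) and iii) of (F),

$$\begin{aligned}f(\pi(w)+m,w+m)&\le(1-s)\big[r+(\varepsilon+L\delta)x-\mu Rx\big]\\&=(1-s)(r+s\nu x^2)\le(1-s^2)\,r\le r .\end{aligned}$$

*Step 2.* Take $w'_1,\dots,w'_k\in C'$, and let $m_i$ be given by (2) for the pair $p,w'_i$. For $\lambda$ in the unit simplex, set
$$m(\lambda)=\sum_i\lambda_im_i,\qquad y(\lambda)=\pi\Big(\sum_i\lambda_i(w'_i-m_i)\Big)+m(\lambda).$$
By convexity of $C$ and $C'$, (7) applies. It gives $y(\lambda)\in Y$ and $f(y(\lambda),\sum_i\lambda_iw'_i)\le r$. By quasi-concavity, $f(y(\lambda),w'_i)\le r$ for some $i$ with $\lambda_i>0$. The KKM lemma, applied to the closed sets $\{\lambda:f(y(\lambda),w'_i)\le r\}$, yields one $\lambda$ for which this holds for all $i$.

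Thus the weakly closed sets $\{y\in Y:f(y,w')\le r\}$, $w'\in C'$, have the finite intersection property. Any point $u'$ of their intersection is as required. $\square$

For operators, weak lower semicontinuity is not available. Instead, we obtain the new point from an exact variational inequality in one more variable.

**Lemma 4.2.** *Let (A) hold. Suppose that $u\in B(C,\rho)$, $a\in U^*$ and $\langle a,u-w\rangle\le r$ for all $w\in C$. Then some $u'\in\Sigma(C')$ satisfies (6) with $\varepsilon=\|Au-a\|$. If $a=Au$, it also satisfies $\|u'-u\|\le\kappa_*\delta$.*

**Proof.** *Step 1.* Let $m$ minimize $\langle a,\cdot\rangle$ on the nonempty weakly compact set $M=\{m:\|m\|\le\delta,\ p+m\in C'\}$. Put $\bar u=u+m$, so that $\bar u\in B(C',\rho)$. For $w'\in C'$, property (2) gives $m'\in M$ with $w'-m'\in C$. Hence
$$\langle a,\bar u-w'\rangle\le\langle a,u-(w'-m')\rangle\le r .$$

*Step 2.* Let $Z\subseteq U\times[0,1]$ be the closed convex hull of the point $(\bar u,0)$ and the set $C'\times\{1\}$. Every $(y,s)\in Z$ satisfies

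$$y\in B(C',\rho),\qquad\langle a,\bar u-y\rangle\le sr,\qquad\nu\|y-\bar u\|^2\le s^2r.\tag{8}$$

Indeed, the first two conditions are closed and convex, and they hold at the generators of $Z$. If $D<+\infty$, the same is true of $\|y-\bar u\|\le s(D+\rho)$. If $D=+\infty$, then $\nu=0$.

The operator $(y,s)\mapsto(Ay,\ r(1+s))$ is continuous and monotone on $Z$. Either $Z$ is bounded, or $\mu>0$ and the operator is coercive on $Z$. So there is $(u',s)\in Z$ with
$$\langle Au',y-u'\rangle+r(1+s)(\sigma-s)\ge0\qquad\forall\,(y,\sigma)\in Z .$$
The choice $(w',1)$ gives $\langle Au',u'-w'\rangle\le r(1-s^2)$ for every $w'\in C'$. Hence $u'\in\Sigma(C')$. The choice $(\bar u,0)$ gives $\langle Au',u'-\bar u\rangle\le-rs-rs^2$. Combining this with (8), we obtain

$$\langle Au'-a,u'-\bar u\rangle+\nu\|u'-\bar u\|^2\le0.\tag{9}$$

*Step 3.* By (9) and $\mu$-monotonicity, $\gamma\|u'-\bar u\|\le\|A\bar u-a\|\le\varepsilon+L\delta$. This proves (6).

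Now let $a=Au$ and $x=\|u'-u\|$. If $\delta=0$, then $x=0$ by (6). Since $\kappa_*\ge1$, we may assume $x>\delta>0$. Writing $u'-\bar u=(u'-u)-m$ in (9), we get
$$\mu x^2-Lx\delta+\nu(x-\delta)^2\le0 .$$
Dividing by $x\delta$ shows that $x/\delta\le\kappa_*$. $\square$

The next lemma reduces the tolerance. It is an implicit form of the descent of the gap function towards a best response, an idea that goes back to Marcotte [12].

**Lemma 4.3.** *Let (A) or (F) hold, with $D<+\infty$, and let $\theta\ge1$. If $u\in K$, $d(u,C)\le\theta\rho$ and $f(u,w)\le\theta r$ for all $w\in C$, then some $u'\in\Sigma(C)$ satisfies $\|u'-u\|\le(\theta-1)(D+\rho)$. Under (A), the same holds with $-f(w,u)$ and $\Lambda(C)$ in place of $f(u,w)$ and $\Sigma(C)$.*

**Proof.** Put $s=1-1/\theta$ and $y(v)=(1-s)u+sv$ for $v\in C$. Then $y(v)\in B(C,\rho)$ and
$$\|y(v)-u\|\le s(D+\theta\rho)\le(\theta-1)(D+\rho).$$
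Moreover $f(y(v),v)\le r$ by ii) of (F), which also holds under (A).

Under (F), Ky Fan's inequality for $(v,w)\mapsto f(y(v),w)$ gives $v$ with $y(v)\in\Sigma(C)$. Under (A), let $v$ solve the variational inequality on $C$ of the monotone operator $v\mapsto A(y(v))$. Then, for $w\in C$,
$$f(y(v),w)=f(y(v),v)+\langle A(y(v)),v-w\rangle\le r .$$
For the linearized problem, let $v$ solve the variational inequality of $A$ on $C$. Then $\langle Aw,v-w\rangle\le0$ for $w\in C$, and therefore $\langle Aw,y(v)-w\rangle\le(1-s)\theta r=r$. $\square$

It remains to perturb the data in the linearized problem. We use a constant $c$ given by either of the following alternatives:

$$c=\frac1\nu\ \text{ if }\nu>0;\qquad\qquad c=\frac5\mu\ \text{ if }\mu>0\text{ and }10L^2\rho^2\le\mu r.\tag{10}$$

**Lemma 4.4.** *Let $A$ and $A_0$ satisfy (A), with $\|Aw-A_0w\|\le\varepsilon$ on $C$, and let $c$ be as in (10). Suppose that $u\in B(C,\rho)$ and $\langle A_0w,u-w\rangle\le r$ for all $w\in C$. Then the set $\Lambda(C')$ of the operator $A$ contains a point $u'$ with $\|u'-u\|\le\delta+c(\varepsilon+3L\delta)$.*

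**Proof.** Put $\eta=\varepsilon+3L\delta$ and $Y=B(C',\rho)\cap B(u,\delta+c\eta)$. Let $w'$ be a random point of $C'$ with finitely many values, and let $\mathbb E$ denote the mean. It suffices to find, for each such $w'$, a point $y\in Y$ with

$$\mathbb E\langle Aw',y-w'\rangle\le r.\tag{11}$$

Indeed, $Y$ is convex and weakly compact. Separation in $\mathbb R^k$ then shows that any $k$ of the affine inequalities defining $\Lambda(C')$ have a common solution in $Y$, and weak compactness concludes the proof.

*Step 1.* For each value of $w'$ choose $m$ by (2), and put $w=w'-m\in C$. A bar denotes the mean of a random point. Let $q=p+\bar m\in C'$ and $X=\mathbb E\|w-p\|\le D$. We claim that

$$\begin{gathered}\mathbb E\langle Aw',\bar w'-w'\rangle\le0,\qquad \mathbb E\langle Aw',n\rangle\le\mathbb E\langle A_0w,n\rangle+\eta\rho,\\ \mathbb E\langle Aw',q-w'\rangle\le\mathbb E\langle A_0w,p-w\rangle+\eta X .\end{gathered}\tag{12}$$

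The first inequality follows from monotonicity after subtracting the constant $A\bar w'$. The second follows from $\|Aw'-A_0w\|\le\varepsilon+L\delta$. For the third, use this bound again, the identity $q-w'=(p-w)+(\bar m-m)$, and
$$\mathbb E\langle Aw',\bar m-m\rangle=\mathbb E\langle A(w+m)-A(p+m),\bar m-m\rangle+\mathbb E\langle A(p+m)-Aq,\bar m-m\rangle\le2L\delta X .$$

*Step 2.* Suppose $r>0$, and put
$$s=\frac{\eta(X+\rho)}{r+\eta(X+\rho)},\qquad y=(1-s)(q+n)+s\bar w'\in B(C',\rho).$$
By (12), the left side of (11) is at most $(1-s)(r+\eta(X+\rho))=r$. Since $y-u=\bar m+s(\bar w-u)$, we have
$$\|y-u\|\le\delta+\eta(X+\rho)^2/r .$$
This settles the case $c=1/\nu$. It also settles the case $c=5/\mu$ when $X<6L\rho/\mu$. For then $\rho>0$, hence $r>0$ by (10), and $(X+\rho)^2/r\le49L^2\rho^2/(\mu^2r)\le5/\mu$.

*Step 3.* Let $c=5/\mu$ and $X\ge6L\rho/\mu$, so that $X\ge6\rho$. If $X\le4\eta/\mu$, take $y=\bar w'$. Then (11) holds, and $\|y-u\|\le\delta+X+\rho\le\delta+5\eta/\mu$.

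Otherwise put $s=2\eta/(\mu X)<1/2$ and $y=n+(1-s)q+s\bar w'\in B(C',\rho)$. Then $y-u=\bar m+s(\bar w-p)$ has norm at most $\delta+2\eta/\mu$. Apply the hypothesis on $u$ at the point $w_s=(1-s)w+sp\in C$:
$$\begin{aligned}r&\ge\langle A_0w_s,n\rangle+(1-s)\langle A_0w_s,p-w\rangle\\&\ge\langle A_0w,n\rangle-Ls\rho\|w-p\|+(1-s)\big[\langle A_0w,p-w\rangle+\mu s\|w-p\|^2\big].\end{aligned}$$
Take means, and use $\mathbb E\|w-p\|^2\ge X^2$ and (12). This gives
$$\begin{aligned}\mathbb E\langle Aw',y-w'\rangle&\le r+\eta\rho+Ls\rho X+(1-s)(\eta X-\mu sX^2)\\&=r+\eta\Big[\rho+\frac{2L\rho}\mu-(1-s)X\Big]\le r+\eta\Big[\frac{3L\rho}{\mu}-\frac X2\Big]\le r.\qquad\square\end{aligned}$$

## 5. Lipschitz and lower stability of approximate solutions

The approximate solutions are the fixed points of $x\mapsto\Sigma(S(t,x))$. The preceding lemmas make this map a set-valued contraction, so the arguments of Nadler [14] and Lim [11] apply.

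**Theorem 5.1.** *Let $r,\rho\ge0$. Suppose that:*

- *i) (S) holds;*
- *ii) (A) or (F) holds;*
- *iii) $\gamma>0$ and $\kappa\ell<1$.*

*Then $\mathcal Q_{r,\rho}$ has closed values, which are nonempty if (A) holds or $D<+\infty$. For $t,t'\in T$ and $u\in\mathcal Q_{r,\rho}(t)$,*

$$d(u,\mathcal Q_{r,\rho}(t'))\le\frac1{1-\kappa\ell}\left[\frac{\varepsilon}{\mu+r/(D+\rho)^2}+\kappa\,\Delta(S(t,u),S(t',u))\right].\tag{13}$$

*Under (A), $\varepsilon=\|A(t',u)-A(t,u)\|$. Under (F), $\varepsilon$ is any nonnegative number such that $f(t',u,w)\le f(t,u,w)+\varepsilon\|u-w\|$ for all $w\in S(t,u)$.*

*If $D<+\infty$, then for every $\theta\ge1$ and every $u\in\mathcal Q_{\theta r,\theta\rho}(t')$,*

$$d(u,\mathcal Q_{r,\rho}(t'))\le\frac{(\theta-1)(D+\rho)}{1-\kappa\ell}.\tag{14}$$

**Proof.** Fix $t'$ and form $\Sigma$ with the function $f(t',\cdot,\cdot)$. Put $\Phi(x)=\Sigma(S(t',x))$ for $x\in K$. The values of $\Phi$ are closed subsets of $K$, and its set of fixed points is $\mathcal Q_{r,\rho}(t')$.

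*Step 1.* By Lemma 4.1 or 4.2 with $\varepsilon=0$, for $x,x'\in K$ and $y\in\Phi(x)$ there is $y'\in\Phi(x')$ with

$$\|y-y'\|\le\kappa\ell\|x-x'\|.\tag{15}$$

Starting from $u_0\in K$ and $u_1\in\Phi(u_0)$, we can therefore choose $u_{k+1}\in\Phi(u_k)$ with $\|u_{k+1}-u_k\|\le\kappa\ell\|u_k-u_{k-1}\|$. The sequence converges to some $u_\infty\in K$. By (15), $d(u_{k+1},\Phi(u_\infty))\to0$, so $u_\infty\in\Phi(u_\infty)$. Summing the geometric series gives

$$d(u_0,\mathcal Q_{r,\rho}(t'))\le\frac{\|u_1-u_0\|}{1-\kappa\ell}.\tag{16}$$

It also follows from (15) that a limit of fixed points is a fixed point.

If (A) holds or $D<+\infty$, the problem with frozen constraint set $S(t',u_0)$ has an exact solution, by the Browder–Hartman–Stampacchia theorem or by Ky Fan's inequality. Thus $\Phi(u_0)\neq\emptyset$, and $\mathcal Q_{r,\rho}(t')\ne\emptyset$.

*Step 2.* Let $u\in\mathcal Q_{r,\rho}(t)$. We may assume that $\delta=\Delta(S(t,u),S(t',u))$ is finite. Apply Lemma 4.1, or Lemma 4.2 with $a=A(t,u)$, to $C=C'=S(t,u)$. We obtain $v\in\Sigma(S(t,u))$ with $\|v-u\|\le\varepsilon/\gamma$. Apply the same lemma to $v$, with $\varepsilon=0$ and $C'=S(t',u)$. We obtain $u_1\in\Phi(u)$ with $\|u_1-v\|\le\kappa\delta$. Now (16) gives (13).

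Finally, (14) follows from (16) and Lemma 4.3 with $C=S(t',u)$. $\square$

**Theorem 5.2.** *Let (S) and (A) hold, let $c$ be as in (10), and suppose that $\kappa'=1+3cL$ satisfies $\kappa'\ell<1$. Then $\mathcal{LQ}_{r,\rho}$ has nonempty closed values, and for $u\in\mathcal{LQ}_{r,\rho}(t)$,*

$$d(u,\mathcal{LQ}_{r,\rho}(t'))\le\frac1{1-\kappa'\ell}\Big[c\sup_{w\in S(t,u)}\|A(t',w)-A(t,w)\|+\kappa'\Delta(S(t,u),S(t',u))\Big].$$

*If $D<+\infty$, then (14) holds with $\mathcal{LQ}$ and $\kappa'$ in place of $\mathcal Q$ and $\kappa$.*

**Proof.** Take $\Phi(x)=\Lambda(S(t',x))$. Its values are closed, and by monotonicity they contain the exact solutions of the frozen problems. Lemma 4.4 with $A_0=A=A(t',\cdot)$ gives (15) with $\kappa'$ in place of $\kappa$, and hence the analogue of (16). The first iterate $u_1$ is supplied by Lemma 4.4 with $A_0=A(t,\cdot)$ for the first estimate, and by Lemma 4.3 for the second. $\square$

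Since $\kappa\le L/\mu$ under (A) when $\mu>0$, and $\kappa'\le16L/\mu$ for $c=5/\mu$, we obtain bounds that do not involve the tolerance.

**Corollary 5.3.** *Let $(T,d_T)$ be a metric space and let (S) and (A) hold, possibly with $D=+\infty$. Suppose that, for all $t,t',u$,*
$$\|A(t,u)-A(t',u)\|\le\alpha\, d_T(t,t'),\qquad\Delta(S(t,u),S(t',u))\le\beta\, d_T(t,t').$$

- *i) If $\ell L<\mu$, then for every $r\ge0$,*
$$d_H(\mathcal Q_{r,\rho}(t),\mathcal Q_{r,\rho}(t'))\le\frac{\alpha+L\beta}{\mu-\ell L}\,d_T(t,t').$$
- *ii) If $16\ell L<\mu$ and $10L^2\rho^2\le\mu r$, then*
$$d_H(\mathcal{LQ}_{r,\rho}(t),\mathcal{LQ}_{r,\rho}(t'))\le\frac{5\alpha+16L\beta}{\mu-16\ell L}\,d_T(t,t').$$

The condition on the tolerances in ii) holds if $\rho=0$, and also if $\rho=r\le\mu/(10L^2)$.

**Remark 5.4.** For $\ell=0$, $r>0$ and $D<+\infty$, the factor $1/\gamma$ in (13) is optimal. Take $K=U=\mathbb R$, $S\equiv[0,D]$ and $A(t,u)=\mu u+t$. Put $R=D+\rho$ and $t_0=r/R-\mu R$, so that $R\in\mathcal Q_{r,\rho}(t_0)$. For $t>t_0$, every point of $\mathcal Q_{r,\rho}(t)$ is at most the positive root $u(t)$ of $u(\mu u+t)=r$. One has $u(t_0)=R$ and $u'(t_0)=-1/\gamma$.

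We do not claim that the smallness conditions on $\ell$ are optimal under (F) or for the linearized problem.

The distance $\Delta$ is needed only for the dependence of $S$ on the unknown. For lower semicontinuity, the dependence on $t$ may be as weak as in [9].

**Corollary 5.5.** *Let $\rho=r>0$ and $D<+\infty$.*

- *i) Under the hypotheses of Theorem 5.1 and (C), $\mathcal Q_r$ is lower semicontinuous on $T$. It is also closed if $f$ is lower semicontinuous.*
- *ii) Under the hypotheses of Theorem 5.2 and (C) for $\hat f$, $\mathcal{LQ}_r$ is lower semicontinuous on $T$. It is also closed if $f$ is upper semicontinuous.*

**Proof.** Taking $\theta=\max\{1,g(t,u)/r\}$ in (14) gives the error bound

$$d(u,\mathcal Q_r(t))\le\frac{D+r}{r(1-\kappa\ell)}\max\{g(t,u)-r,0\}\qquad\forall\, t\in T,\ u\in K.\tag{17}$$

Let $u\in\mathcal Q_r(t)$ and $t_n\to t$, and take $u_n\to u$ as in Lemma 2.2. By (17), $d(u_n,\mathcal Q_r(t_n))\to0$. Closedness follows from the lower semicontinuity of $g$. Part ii) is proved in the same way with $\hat g$. $\square$

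For operators, the compactness contained in (C) can be removed as well. Recall that $C_n\to C$ *in the sense of Mosco* if every point of $C$ is a norm limit of points $w_n\in C_n$, and every weak limit of a subsequence of points $w_n\in C_n$ lies in $C$.

**Corollary 5.6.** *Let $0\le\mu\le L$ and $\ell\ge0$. The following statements are equivalent.*

- *i) $\ell<1$ and $\ell L\le\mu$.*
- *ii) The map $\mathcal Q_r$ is nonempty-valued, closed and lower semicontinuous, for every $r>0$ and every quasi-variational inequality on a reflexive space $K=U$ with the following properties: (A) and (S) hold with some $D<+\infty$, and for each $u$ the map $A(\cdot,u)$ is continuous and $S(\cdot,u)$ is continuous in the sense of Mosco.*

**Proof.** Proposition 3.5 shows that ii) implies i). Suppose that i) holds. Since $\nu>0$, (4) gives $\kappa\ell<1$. Hence $\mathcal Q_r$ has nonempty values and satisfies (17).

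Let $t_n\to t$ and $u_n\to u$. Then $A(t_n,u_n)\to A(t,u)$. The sets $S(t_n,u_n)$ are within Hausdorff distance $\ell\|u_n-u\|$ of $S(t_n,u)$, so they converge to $S(t,u)$ in the sense of Mosco. They are uniformly bounded, because their diameters are at most $D$ and they contain the terms of a convergent sequence.

Norm approximation of the points of $S(t,u)$ gives the upper limit inequality for the distance term of $g$, and the lower limit inequality for the supremum. The two opposite inequalities follow by passing to weakly convergent subsequences of nearest points and of maximizers. Thus $g(t_n,u_n)\to g(t,u)$. This proves that $\mathcal Q_r$ is closed, and (17) proves that it is lower semicontinuous. $\square$

In particular, Corollary 5.6 covers Lipschitz monotone variational inequalities with bounded constraint sets, and the borderline case $\ell L=\mu$ with $\ell<1$. In both cases exact solutions may be multiple and unstable. When $\ell<1$ and $\ell L>\mu$, the example of Proposition 3.5 and Lemma 3.4 show more than the failure of $\mathcal Q_r$: for small $r$, no closed and lower semicontinuous map lies between $\mathcal Q$ and $\mathcal{LQ}_r$.
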